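# A Fourth-Root Law for Causal Effects under Wrong Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who orients a causal equivalence class with background knowledge can report the worst-case bias that $k$ wrong orientations would cause. We ask how many different effects $k$ wrong orientations can produce, and how accurately the worst of them can be learned from data. When errors are counted in the Meek closure, integer partitions answer the first question. A fully oriented graph allows at most $\sum_{j\le k}(k-j+1)p(j)$ effects per maximal clique at the treatment, where $p$ is the partition function, and this bound is attained. For partial knowledge of width $w$, the sharp exponent is $\pi\sqrt{2wk/3}$. The count yields a subexponential algorithm for the worst-case bias and controls the accuracy of finite-sample confidence bounds for it. Our main statistical result is a matching lower bound. On extremal knowledge states, the minimax error from $n$ Gaussian observations has order $(wk)^{1/4}/\sqrt n$, with no logarithmic gap.

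## 1 Introduction

Observational data typically determine a causal graph only up to a Markov equivalence class. An analyst supplies some of the missing orientations, Meek's rules add their consequences, and an adjustment set is chosen in the resulting graph. If some of those orientations are wrong, the reported number may not be the causal effect.

Anonymous (2026) measure this dependence by the *breakdown radius*, the smallest number of orientations in the Meek closure whose failure can invalidate the adjustment set. Beyond that radius they consider the largest bias $\beta^\uparrow(k)$ compatible with $k$ failures, and the first budget $r_\varepsilon$ at which it exceeds a tolerance. Both are population quantities, computed there by an exponential search over retractions. No coverage guarantee is claimed for their sample versions.

The cost of computing or estimating a worst case depends on how many cases there are. So how many answers can $k$ wrong orientations produce? One might expect at least $2^k$, since each error seems to be a separate choice. The Meek closure prevents this when knowledge is nearly complete. To move the $j$th nearest covariate across the treatment, one must also contradict an orientation at each of the $j-1$ covariates in between. A budget of $k$ therefore buys only about $\sqrt k$ independent choices. We show that the resulting sampling error is of order $k^{1/4}$ ordinary standard errors, and that no estimator can do better.

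**Contributions.**

- We bound the number of effects within an error budget for every equivalence class and every knowledge state. The bound is attained for complete knowledge and has the sharp exponent for partial knowledge (Section 4).
- We list these effects in order of cost, with polynomial work per parent set. At fixed width this takes time $2^{O(\sqrt k)}$ times a polynomial, which is optimal under the exponential time hypothesis (Section 5).
- We give finite-sample confidence bounds for $\beta^\uparrow(k)$ and $r_\varepsilon$. A minimax lower bound shows that the first has the optimal order of accuracy on extremal states (Section 6).

All proofs are in the appendices.

## 2 Related work

**Possible effects and wrong knowledge.** IDA lists the effects an equivalence class allows by enumerating parent sets of the treatment (Maathuis et al., 2009). Guo & Perković (2021) remove duplicates, with a bound exponential in the number of relevant undirected edges. Both take the graph as correct. Taeb et al. (2026) study adjustment over metric neighbourhoods of a graph. The closest work is Anonymous (2026), whose definitions we adopt. Zhao (2026) and Kang et al. (2026) study uncertainty from causal discovery itself, whereas our equivalence class is given.

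**Cuts and partitions.** Fomin & Pilipczuk (2013, Lemma 5) use partitions to show that a transitive tournament on $m$ nodes has $O(me^{\pi\sqrt{2k/3}})$ cuts with at most $k$ backward arcs. Misra et al. (2018) give subexponential bounds for digraphs of bounded independence number. We borrow the encoding of cuts by partitions. We add the reduction from Meek-closed knowledge, an exact count independent of the clique size, and the sharp dependence on width.

**Extremes of regression coefficients.** Knaeble et al. (2024) bound a coefficient over all subsets of controls by branch and bound. Berk et al. (2013) and Bachoc et al. (2018) determine how large the maximal least-squares error over submodels can be. Those results do not give lower bounds for other estimators. Indeed, for the related problem of estimating the $\ell_1$ norm of a Gaussian mean, the plug-in rate can be improved by a logarithmic factor (Lepski et al., 1999; Cai & Low, 2011). We use the two-prior method of these papers, with priors built from low-density parity-check codes. Ben-Sasson et al. (2005) used such codes in a similar spirit for lower bounds in property testing.

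## 3 Preliminaries

**Knowledge states.** Let $\mathcal C$ be a completed partially directed acyclic graph (CPDAG). A *knowledge state* $G$ is obtained by adding consistent orientations to $\mathcal C$ and closing under the rules of Meek (1995). We write $[G]$ for the DAGs it represents and $\mathrm{dir}(G)$ for its directed edges. Its *closure orientations* are $\mathcal K_G=\mathrm{dir}(G)\setminus\mathrm{dir}(\mathcal C)$. The distance between two states is $|\mathcal K_G\triangle\mathcal K_H|$ (Anonymous, 2026, Corollary 1).

The analyst holds a state $G_0$, a treatment $X$ and an outcome $Y$. We fix any $D_0\in[G_0]$ and put $S_0=\mathrm{pa}_{D_0}(X)$.

**Parent sets.** Let $N$, assumed nonempty, be the set of nodes joined to $X$ by an undirected edge of $\mathcal C$. We use three published facts.

- **(F1)** $\mathcal C$ is a chain graph with chordal components (Andersson et al., 1997). The parent sets of $X$ in $[\mathcal C]$ are exactly the sets $\mathrm{pa}_{\mathcal C}(X)\cup T$, with $T\subseteq N$ a possibly empty clique (Maathuis et al., 2009).
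- **(F2)** Any two DAGs of $[\mathcal C]$ are joined within $[\mathcal C]$ by single-edge reversals that reverse each differing edge once and touch no other edge (Chickering, 1995).
- **(F3)** The DAGs of $[\mathcal C]$ with $\mathrm{pa}(X)=S$ form an interventional equivalence class for the targets $\{\varnothing,\{X\}\}$. The state $G_S$ representing them is a chain graph. They are obtained by orienting its undirected components independently, each without cycles or v-structures (Hauser & Bühlmann, 2012).

**The effect scale.** The counting bounds need no parametric model. Statements about bias use the following one.

**Assumption 1 (Linear-Gaussian model).** The data come from a centred linear-Gaussian structural equation model on a DAG of $[\mathcal C]$, with covariance $\Sigma\succ0$.

For a parent set $S$, let $\tau_S$ be the coefficient of $X$ in the population regression of $Y$ on $X$ and $S$, with $\tau_S=0$ if $Y\in S$. This is the total effect in every DAG of $[\mathcal C]$ with that parent set. The analyst adjusts for a set $Z$ valid in $G_0$, so the reported coefficient is $\theta_Z=\tau_{S_0}$.

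The *worst-case bias* $\beta^\uparrow(k)$ is the maximum of $|\theta_Z-\tau_{\mathrm{pa}_D(X)}|$ over all DAGs $D$ represented by states within distance $k$ of $G_0$. For $\theta_Z\ne0$, the *bias radius* is $r_\varepsilon=\min\{k:\beta^\uparrow(k)>\varepsilon|\theta_Z|\}$, with $\min\varnothing=\infty$.

## 4 Counting the effects within an error budget

**Definition 1 (Cost of a parent set).** For a parent set $S$ of $X$, let
$$c(S)=\min\{|\mathcal K_{G_0}\setminus\mathrm{dir}(D)|:\ D\in[\mathcal C],\ \mathrm{pa}_D(X)=S\}.$$
Write $\mathcal S_k=\{S:c(S)\le k\}$ and $M_k=|\mathcal S_k|$.

The observational law and the parents of $X$ determine the law under an intervention on $X$. Hence $k$ errors produce at most $M_k$ effects, whatever the outcome.

**Lemma 1 (Reduction to parent sets).** *$\beta^\uparrow(k)=\max_{S\in\mathcal S_k}|\theta_Z-\tau_S|$.*

Three local quantities control $M_k$:

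- the *width* $w\ge1$, the largest number of nodes of $N$ pairwise joined by undirected edges of $G_0$;
- the number $u$ of undirected edges at $X$ in $G_0$;
- the number $\kappa$ of maximal cliques in $N$, which is at most $|N|$ by chordality.

If $G_0$ is a DAG, then $w=1$ and $u=0$. For tiered knowledge, $w$ is at most the size of the largest tier. Let $p(j)$ be the number of partitions of the integer $j$, with $p(0)=1$.

**Theorem 1 (Partition bound).** *For every $\mathcal C$, $G_0$, $X$ and $k\ge1$:*

*(a)*
$$M_k\le\kappa\Big(1+\frac uw+2\sqrt{\frac kw}\Big)^{w}\exp\Big(\pi\sqrt{\frac{2wk}3}\Big).$$

*(b) If $w=1$ and $u=0$, then $M_k\le\kappa A_k$, where $A_k=\sum_{j=0}^k(k-j+1)\,p(j)$.*

The reason is that closure orientations partially order each clique. This order splits into $w$ chains, and on each chain the contradicted orientations encode an integer partition. Part (a) implies
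$$\log M_k\le\log\kappa+w\log(1+u/w)+5\sqrt{wk}.\tag{1}$$

**A running example.** Let $\mathcal C_N$ consist of an undirected clique on $N\cup\{X\}$, an arrow from each of its nodes to $Y$, and one further node $E\to Y$. The knowledge states of this CPDAG are the partial orders on $N\cup\{X\}$. Let $G_{w,\ell}$ be the state in which $N$ consists of $w$ mutually unrelated chains of $\ell$ nodes, all preceding $X$. It has width $w$, with $u=0$ and $\kappa=1$.

**Proposition 1 (Sharpness).** *On $\mathcal C_N$, distinct parent sets give distinct effects for almost every choice of structural parameters. Moreover:*

*(a) If $G_0$ is a total order with at least $k$ nodes on each side of $X$, then $M_k=A_k$.*

*(b) If $G_0=G_{w,\ell}$ with $\ell\ge k/w$, then $\log M_k\sim\pi\sqrt{2wk/3}$ as $k/w\to\infty$, uniformly in $w$.*

The sequence $A_0,A_1,\dots$ begins $1,3,7,14,26,45$. With ten ordered covariates on each side of $X$, the equivalence class allows $2^{20}$ effects. Ten wrong orientations reach exactly $A_{10}=423$ of them.

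## 5 Exact computation by parent-set search

Two properties let us list $\mathcal S_k$ without enumerating knowledge states.

**Lemma 2 (Costs and connectivity).** *(a) $c(S)$ is the number of orientations of $\mathcal K_{G_0}$ that appear reversed in $G_S$. (b) Every member of $\mathcal S_k$ can be reached from $S_0$ within $\mathcal S_k$ by adding or removing one node at a time.*

**Algorithm 1** Bias radius $r_\varepsilon$

1. Start a priority queue containing $S_0$ at cost $0$.
2. If the queue is empty, return $\infty$. Otherwise extract a set $S$ of least cost.
3. If $|\theta_Z-\tau_S|>\varepsilon|\theta_Z|$, return $c(S)$.
4. For each $v\in N$, if $S\triangle\{v\}$ is a parent set not seen before, insert it with its cost from Lemma 2(a). Go to step 2.

**Theorem 2 (Subexponential computation).** *(a) Algorithm 1 extracts parent sets in nondecreasing order of cost. Listing $\mathcal S_k$ in this way takes at most $|N|M_k$ Meek closures. For fixed $w$ and rational input, computing $\beta^\uparrow(0),\dots,\beta^\uparrow(k)$ and deciding $r_\varepsilon\le k$ therefore take time $\exp(\pi\sqrt{2wk/3})$ times a polynomial in the input length.*

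*(b) Under the exponential time hypothesis, no algorithm decides $r_\varepsilon\le k$ in time $2^{o(\sqrt k)}$ times a polynomial, even when $G_0$ is a DAG.*

## 6 From counting to estimation: the fourth-root law

We now observe $n$ independent samples, with $\mathcal C$, $G_0$ and $Z$ fixed. Put $\sigma_S^2=\mathrm{Var}(Y\mid X,S)/\mathrm{Var}(X\mid S)$, so that $\sigma_S/\sqrt n$ is the asymptotic standard error of one regression. Let $\mathcal P(\sigma)$ contain the laws satisfying Assumption 1 with $\sigma_S\le\sigma$ for every $S\in\mathcal S_k\cup\{Z\}$ not containing $Y$.

**Confidence bounds.** Let $I_S$ be the usual $t$-interval at level $1-\alpha/2$ for the coefficient of $X$ adjusted for $S$. Set $I_S=\{0\}$ if $Y\in S$, and otherwise set $I_S=\mathbb R$ if $n<|S|+2$. Define
$$\bar\beta(k)=\sup\{|\theta-\tau|:\ S\in\mathcal S_k,\ \theta\in I_Z,\ \tau\in I_S\},$$
$$\underline r_\varepsilon=\min\{c(S):\ |\theta-\tau|>\varepsilon|\theta|\text{ for some }\theta\in I_Z,\ \tau\in I_S\}.$$
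The search of Section 5 computes both.

**Theorem 3 (Finite-sample certificate).** *Let $0<\alpha\le1/4$ and suppose Assumption 1 holds.*

*(a) For every $n$, each of the events $\beta^\uparrow(k)\le\bar\beta(k)$ and $\underline r_\varepsilon\le r_\varepsilon$ has probability at least $1-\alpha$.*

*(b) Put $\Lambda=\log(M_k/\alpha)$. There is an absolute constant $C$ with the following property. If $n\ge C(\Lambda+|S|)$ for all $S\in\mathcal S_k\cup\{Z\}$, then under every law in $\mathcal P(\sigma)$, with probability at least $1-\alpha$,*
$$|\bar\beta(k)-\beta^\uparrow(k)|\le30\,\sigma\sqrt{\Lambda/n}.$$

Part (a) is an application of the intersection–union principle (Berger, 1982), so coverage needs no multiplicity correction. The number of effects enters only through the amount by which the bound overshoots. We next show that such an overshoot is unavoidable.

**A lower bound for every estimator.** A set $W$ is *shattered* by $\mathcal S_k$ if each of its subsets equals $W\cap S$ for some $S\in\mathcal S_k$. Let $v_k$ be the largest size of a shattered subset of $N\cap\mathrm{pa}_{\mathcal C}(Y)$.

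**Theorem 4 (Minimax lower bound).** *There are absolute constants $c_0,v_0>0$ such that, whenever $X\to Y$ is in $\mathcal C$ and $n\ge v_k\ge v_0$, every estimator $\hat\beta$ satisfies*
$$\sup_{\mathbb P\in\mathcal P(\sigma)}\mathbb P\Big(|\hat\beta-\beta^\uparrow(k)|\ge c_0\,\sigma\sqrt{v_k/n}\Big)\ge0.4.$$
*The same holds when the supremum is restricted to faithful laws.*

The proof constructs laws under which the worst-case bias measures how far a vector of coefficient signs lies from a linear code. Codewords and random sign vectors give well-separated biases. The sample, however, is no more informative than a small random fraction of the signs, and on so few coordinates a random codeword is exactly uniform.

Let $\mathcal E_n(k)$ be the infimum of those $e$ for which some estimator is within $e$ of $\beta^\uparrow(k)$ with probability at least $3/4$ throughout $\mathcal P(\sigma)$. Below, $\lesssim$ and $\asymp$ hide absolute constants.

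**Corollary 1 (Fourth-root law).** *For every state with $u=0$ and every $k\ge1$, under the sample-size condition of Theorem 3(b) with $\alpha=1/4$,*
$$\mathcal E_n(k)\lesssim\sigma\,\frac{(wk)^{1/4}+\sqrt{\log\kappa}}{\sqrt n}.$$
*There is an absolute constant $C'$ such that, for $G_{w,\ell}$ with $w\le k\le w\ell^2$, $wk\ge C'$ and $n\ge C'w\ell$,*
$$\mathcal E_n(k)\asymp\sigma\,\frac{(wk)^{1/4}}{\sqrt n}.$$

**Remark 1 (Other states).** Suppose every node of $N\cup\{X\}$ is a parent of $Y$ in $\mathcal C$. The Sauer–Shelah lemma then gives $M_k\le(e|N|/v_k)^{v_k}$. Under their hypotheses, Theorems 3 and 4 thus determine $\mathcal E_n(k)$ for every knowledge state, up to a factor of order $\sqrt{\log(e|N|/v_k)}$.

**Remark 2 (The unit matters).** The state $G_{1,2k}$ is the closure of $2k$ claims relating consecutive nodes. Moving a subset of $N$ after $X$ contradicts one claim for each maximal run in that subset, hence at most $k$ claims. A budget of $k$ *claims* therefore reaches all $4^k$ parent sets. The proofs of Theorems 3 and 4 apply unchanged to this family and give the rate $\sigma\sqrt{k/n}$. The fourth root comes from counting errors in the closure.

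## 7 Limitations and Conclusion

**Limitations.** *Discovery error.* The CPDAG is taken as correct, and the confidence bounds do not cover its selection from the same data. *Model.* The counts are model-free, but the statistical results are Gaussian. *Constants.* The constants in Theorem 4 are far from optimised, so it gives a rate and no useful numerical bound for small graphs. *Sharpness.* We match the statistical rate in $w$ and $k$. We do not prove matching statistical lower bounds for the terms in $\kappa$ and $u$ in (1).

**Conclusion.** Meek-closed knowledge of fixed width allows only subexponentially many effects within an error budget. Their number bounds the work needed to find the worst case, and the square root of its logarithm bounds the sampling error. For a causal order on a large clique of covariates, estimating the worst consequence of $k$ wrong orientations costs on the order of $k^{1/4}$ standard errors.

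## A Counting results and proofs

*Proof of Lemma 1.* If $G$ is within distance $k$ of $G_0$ and $D\in[G]$, then
$$|\mathcal K_{G_0}\setminus\mathrm{dir}(D)|\le|\mathcal K_{G_0}\setminus\mathcal K_G|\le k.$$
Conversely, for $D\in[\mathcal C]$ the set $\mathcal K_{G_0}\cap\mathcal K_D$ is closed, being an intersection of closed sets. It defines a state that represents $D$ and lies at distance $|\mathcal K_{G_0}\setminus\mathrm{dir}(D)|$ from $G_0$. The two maxima therefore range over the same parent sets. □

*Proof of Theorem 1.* By (F1), it suffices to fix a maximal clique $Q$ of $N$ and count the $S\in\mathcal S_k$ with $T=S\cap N\subseteq Q$.

All edges in the clique $Q\cup\{X\}$ are undirected in $\mathcal C$. Those directed in $G_0$ form a strict partial order $<$, since $G_0$ is acyclic and closure turns $a\to b\to e$ into $a\to e$. Antichains in $Q$ have at most $w$ nodes. By Dilworth's theorem, $Q$ splits into $w$ possibly empty chains $L_1,\dots,L_w$.

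A DAG with parent set $S$ contains $a\to X$ for $a\in T$ and $X\to b$ for $b\in Q\setminus T$. By acyclicity it also contains $a\to b$. For a chain $L$, put
$$\mathrm{inv}_L(T)=\#\{(b,a):\ b\in L\setminus T,\ a\in L\cap T,\ b<a\},$$
$$\mathrm{flip}_L(T)=\#\{b\in L\setminus T:b<X\}+\#\{a\in L\cap T:X<a\}.$$
These count distinct contradicted orientations, so
$$c(S)\ge\sum_{i=1}^w\big(\mathrm{inv}_{L_i}(T)+\mathrm{flip}_{L_i}(T)\big).\tag{2}$$
For $0<q<1$, write $P(q)=\sum_jp(j)q^j=\prod_{j\ge1}(1-q^j)^{-1}$.

(a) For each member of a subset of $L$, record the number of non-members below it in $L$. The nonzero records form a partition of $\mathrm{inv}_L$. This partition and the size of the subset determine the subset.

Suppose $L$ has $\ell_L$ nodes below $X$ and $u_L$ nodes incomparable with $X$. Then $\mathrm{flip}_L$ is at least the distance from the size of the subset to the interval $[\ell_L,\ell_L+u_L]$. Summing over sizes gives
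$$\sum_{T\subseteq L}q^{\mathrm{inv}_L(T)+\mathrm{flip}_L(T)}\le\Big(1+u_L+\frac{2q}{1-q}\Big)P(q).$$
With $q=e^{-t}$, we have $2q/(1-q)\le2/t$ and
$$\log P(q)=\sum_{j\ge1}\frac1{j(e^{jt}-1)}\le\frac{\pi^2}{6t}.$$
Multiply over the chains, using $\sum_iu_{L_i}\le u$ and the inequality of arithmetic and geometric means. By (2), the number of sets of cost at most $k$ is at most
$$(1+u/w+2/t)^w\exp\big(tk+w\pi^2/(6t)\big).$$
Take $t=\pi\sqrt{w/(6k)}$. The exponent becomes $\pi\sqrt{2wk/3}$, and $2/t\le2\sqrt{k/w}$.

(b) Now $Q\cup\{X\}$ is a chain. The set $T$ arises from the nodes below $X$ by removing $i$ of them and adding $j$ nodes from above $X$. For each moved node, record the number of unmoved nodes strictly between it and $X$. The removed nodes give a partition $\lambda$ with at most $i$ parts, and the added nodes give a partition $\mu$ with at most $j$ parts. The quadruple $(i,j,\lambda,\mu)$ determines $T$, and the right side of (2) equals its weight
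$$i+j+ij+|\lambda|+|\mu|.$$
With $(q)_i=\prod_{r=1}^i(1-q^r)$, the generating function of all quadruples is
$$\sum_{i\ge0}\frac{q^i}{(q)_i}\sum_{j\ge0}\frac{q^{(i+1)j}}{(q)_j}=\sum_{i\ge0}\frac{q^i}{(q)_i}\prod_{r>i}\frac1{1-q^r}=\frac{P(q)}{1-q}.\tag{3}$$
The first equality counts partitions into parts larger than $i$ by their number of parts. The coefficients of (3) up to degree $k$ sum to $A_k$. □

*Proof of Proposition 1.* Each $\tau_S$ is a rational function of the structural parameters. Given $S\ne S'$, let one node of $S\triangle S'$ confound $X$ and $Y$, and let all remaining nodes be independent noise. Then $\tau_S\ne\tau_{S'}$. Hence the two functions agree only on a null set.

For the states in (a) and (b), (2) is an equality. Indeed, order the clique as $T$, then $X$, then $N\setminus T$, following $D_0$ within each block. This contradicts only the orientations counted in (2).

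(a) A quadruple of weight at most $k$ needs $i+\lambda_1\le k$ nodes below $X$ and $j+\mu_1\le k$ above it, where $\lambda_1,\mu_1$ are the largest parts. Thus every such quadruple occurs.

(b) Put $h=\lfloor k/w\rfloor$. The terms of (3) with $j=0$ sum to $P(q)$, so each chain has $p(h)$ subsets of cost $h$. Hence $M_k\ge p(h)^w$. The asymptotic $\log p(h)\sim\pi\sqrt{2h/3}$ (Hardy & Ramanujan, 1918) gives the lower bound. Theorem 1(a) gives the upper bound, because $w\log(1+2\sqrt{k/w})=o(\sqrt{wk})$. □

## B Encoding Boolean constraints in the bias

One construction serves both lower bounds. A *pattern* on $s\in\{0,1\}^{m_1}$ prescribes the values of at most four coordinates. Take $m_2$ patterns, with each coordinate appearing in at most $\Delta$ of them, where $\Delta\ge4$. Let $F(s)$ be the number of patterns that $s$ matches, and put $m_0=2m_1+5m_2$.

**The construction.** Suppose that $X\to Y$ is in $\mathcal C$ and that $\mathcal S_k$ shatters a set $W\subseteq N\cap\mathrm{pa}_{\mathcal C}(Y)$ of size $m_0$. Split $W$ into three blocks: $U$, with one node per coordinate; $V$, with one node per pattern; and $V'$, with the remaining $m_1+4m_2$ nodes.

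For $j\in V$, let $g_j(s)$ be one minus the number of mismatches between $s$ and pattern $j$. Then
$$g_j(s)=b_j+\sum_iA_{ij}s_i,\qquad A_{ij}\in\{0,\pm1\},\quad|b_j|\le3,\quad-3\le g_j\le1,$$
and $\sum_{j\in V}\max(g_j(s),0)=F(s)$. For $j\in V'$, put $A_{ij}=0$ and $g_j=b_j$, where $b_j=1$ if $j\in S_0$ and $b_j=-1$ otherwise.

Let $B=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, with blocks indexed by $U$ and $V\cup V'$. Its absolute row sums are at most $\Delta$, so $\|B\|\le\Delta$. Fix $0<\eta\le1/(2\Delta)$, $\lambda>0$ and $h\in[-1,1]^{m_1}$. Put
$$\rho=\eta/\lceil\sqrt{m_0}\,\rceil,\qquad a=\rho\,(\mathbf 1,\eta b),\qquad\gamma=\lambda\,(h,\eta^{-1}\mathbf 1).$$
Then $\|a\|\le\rho\sqrt{m_0}\le\eta$ and $\|\gamma\|\le\lambda\sqrt{m_0}/\eta$. Define a law $\mathbb P_h$ by
$$W\sim\mathcal N\big(0,(I-\eta B)^{-1}\big),\qquad X=a^\top W+e_X,\qquad Y=X+\gamma^\top W+e_Y.\tag{4}$$
Here $e_X$, $e_Y$ and all remaining nodes are standard normal, mutually independent and independent of $W$. Note that $\mathrm{Cov}(W)\preceq2I$.

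Since $W$ lies inside some parent set, it is a clique. Thus $W\cup\{X,Y\}$ is complete in the skeleton. Successive regressions represent $\mathbb P_h$ on any DAG of $[\mathcal C]$, so Assumption 1 holds.

**Lemma 3 (Embedding).** *There are $s^0\in\{0,1\}^{m_1}$ and an integer $K$, both independent of $h$, such that under $\mathbb P_h$,*
$$\Big|\frac{\beta^\uparrow(k)}{\rho\lambda}-\Psi(h)\Big|\le6\Delta^2\eta m_0,\qquad\text{where }\ \Psi(h)=K+\max_s\{F(s)+h^\top s\}-h^\top s^0.$$
*If $W\subseteq S_0$, then $\theta_Z=1$ and $K=m_1+4m_2$.*

*Proof.* For $S\in\mathcal S_k$, let $R=W\setminus S$, with indicator vector $(s,t)$ on the blocks $U$ and $V\cup V'$. Given $S$, the covariance of $W_R$ is $\Gamma=(I-\eta B_{RR})^{-1}$. Hence
$$\tau_S=1+\frac{a_R^\top\Gamma\gamma_R}{1+a_R^\top\Gamma a_R}.\tag{5}$$
The Neumann series gives $\|\Gamma\|\le2$ and $\|\Gamma-I-\eta B_{RR}\|\le2\eta^2\Delta^2$. With $\Phi(s,t)=h^\top s+\sum_jt_jg_j(s)$, direct expansion gives
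$$\frac{a_R^\top(I+\eta B_{RR})\gamma_R}{\rho\lambda}=\Phi(s,t)+\eta^2\sum_{i,j}A_{ij}b_jh_is_it_j.$$
The last term is at most $12\eta^2m_2\le3\eta^2m_0$ in absolute value. On the same scale, the Neumann remainder contributes at most $2\Delta^2\eta m_0$. The denominator in (5) lies in $[1,1+2\eta^2]$, and $|\Phi|\le2m_0$. Therefore
$$\Big|\frac{\tau_S-1}{\rho\lambda}-\Phi(s,t)\Big|\le(2\Delta^2+7\eta)\eta m_0\le3\Delta^2\eta m_0.\tag{6}$$

Let $(s^0,t^0)$ correspond to $S_0$. Since $W$ is shattered, $(s,t)$ ranges over the whole cube. By Lemma 1 and (6), it remains to show that $\max|\Phi(s,t)-\Phi(s^0,t^0)|=\Psi(h)$.

The contribution of $V'$ to this difference is the number of its coordinates at which $t$ differs from $t^0$. It ranges freely from $0$ to $m_1+4m_2$. The contribution of $U\cup V$ has absolute value at most $m_1+4m_2$ and can be zero. So the maximum of the difference is at least $m_1+4m_2$, and its minimum is at least $-(m_1+4m_2)$. We may therefore drop the absolute value.

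Maximising over $t$ and then over $s$ gives $\Psi(h)$, with
$$K=m_1+4m_2-\sum_{j\in V}t^0_jg_j(s^0).$$
If $W\subseteq S_0$, then $t^0=0$, and (5) gives $\theta_Z=1$. □

## C Proofs for the search

*Proof of Lemma 2.* (a) Every DAG with parent set $S$ contradicts the orientations that $G_S$ reverses. Conversely, each undirected component of the chain graph $G_S$ induces an undirected subgraph of $\mathcal C$. The DAG $D_0$ orients it without cycles or v-structures, since every v-structure of $D_0$ is directed in $\mathcal C$. By (F3), completing $G_S$ as in $D_0$ gives a DAG of $[\mathcal C]$ with parent set $S$. It contradicts no further orientation of $G_0$.

(b) Let $D$ attain $c(S)\le k$, and follow the path of (F2) from $D_0$ to $D$. Since $D_0$ contains $\mathcal K_{G_0}$, each intermediate DAG contradicts only orientations that $D$ contradicts. Its parent set is therefore in $\mathcal S_k$. Each reversal changes the parent set by at most one node. □

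*Proof of Theorem 2.* (a) By Lemma 2(b), the queue contains a member of $\mathcal S_k$ as long as some member has not been extracted. This holds for every $k$, so extraction is in order of cost. Each extraction requires at most $|N|$ closures by Lemma 2(a), and one regression. Lemma 1 gives correctness, and Theorem 1(a) gives the running time.

(b) Under the exponential time hypothesis, 3-SAT with $m_1$ variables and $m$ clauses cannot be solved in time $2^{o(m_1+m)}$ (Impagliazzo et al., 2001). Given a formula, take one pattern for each satisfying assignment to the variables of each clause. Then $m_2\le7m$, and $F$ counts satisfied clauses.

Take $G_0=G_{1,m_0}$ and $k=m_0^2$. Since $|\mathcal K_{G_0}|\le k$, the family $\mathcal S_k$ shatters $W=N=S_0$. Apply Lemma 3 with $h=0$, $\lambda=1$, $\Delta=m_0$ and $\eta=1/(24m_0^3)$. The covariance matrix is rational and computable in polynomial time, $\theta_Z=1$, and the error in the lemma is at most $1/4$.

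With $\varepsilon=\rho(K+m-\tfrac12)$, the formula is satisfiable exactly when $r_\varepsilon\le k$. Since $\sqrt k=O(m_1+m)$, the claim follows. □

## D Proofs for estimation

*Proof of Theorem 3.* (a) By joint Gaussianity, the regression of $Y$ on $X$ and any set not containing $Y$ is a correctly specified normal linear model. Each interval thus covers its target with probability at least $1-\alpha/2$.

Fix a set $S^*$ attaining the maximum in Lemma 1. With probability at least $1-\alpha$, both $\theta_Z\in I_Z$ and $\tau_{S^*}\in I_{S^*}$, and then $\bar\beta(k)\ge\beta^\uparrow(k)$. If $r_\varepsilon$ is finite, apply the same argument to a set of cost $r_\varepsilon$ that exceeds the tolerance. If it is infinite, there is nothing to prove.

(b) For $S\in\mathcal S_k\cup\{Z\}$ with $Y\notin S$, put $\nu=n-|S|-1$. The least-squares error is $\sigma_S\,g/\sqrt{Q_1}$ and the estimated standard error is $\sigma_S\sqrt{Q_2/(\nu Q_1)}$, where $g\sim\mathcal N(0,1)$, $Q_1\sim\chi^2_{\nu+1}$ and $Q_2\sim\chi^2_\nu$.

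For $C$ large we have $\nu\ge3n/4$. The events $Q_1<n/2$ and $Q_2\notin[\nu/2,2\nu]$ then have probability $e^{-\Omega(n)}$, while $\mathbb P(|g|>3\sqrt\Lambda)\le2e^{-9\Lambda/2}$. A union bound over at most $M_k+1$ sets excludes all these events with probability at least $1-\alpha$. The same tail bounds show that each $t$-quantile used is at most $5\sqrt\Lambda$.

Every point of every interval then lies within $(3\sqrt2+10)\sigma\sqrt{\Lambda/n}\le15\sigma\sqrt{\Lambda/n}$ of its target. The triangle inequality completes the proof. □

*Proof of Theorem 4.* We use the existence of $(3,6)$-regular parity-check codes of linear distance (Gallager, 1963, Chapter 2), in the following form. There is $\zeta\in(0,1)$ such that, for every large $m$ divisible by six, some $m\times(m/2)$ binary matrix $H$ has three ones per row, six per column, and every set of at most $\zeta m$ rows linearly independent over $\mathbb F_2$.

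Let $\mathcal L=\{Hx:x\in\mathbb F_2^{m/2}\}$. Then $|\mathcal L|\le2^{m/2}$, and any $\zeta m$ or fewer coordinates of a uniform element of $\mathcal L$ are independent fair bits. Take $m$ to be the largest multiple of six with $43m\le v_k$. Choosing $v_0$ large makes $m$ and $n$ as large as needed below, and gives $m\ge v_k/44$.

*Step 1: the bias measures distance to the code.* Use the Boolean vector $s=(x,z)\in\{0,1\}^{m/2}\times\{0,1\}^m$. For each row $i$ of $H$, take the eight patterns on four coordinates that satisfy $z_i=(Hx)_i$. Thus $m_1=3m/2$, $m_2=8m$, $\Delta=48$ and $m_0=43m$. Writing $d_H$ for Hamming distance, we have $F(x,z)=m-d_H(z,Hx)$.

For $y\in\{0,1\}^m$, take $h=(0,2y-\mathbf 1)$, so that $h^\top s=\sum_iy_i-d_H(y,z)$. The triangle inequality gives $\min_z\{d_H(y,z)+d_H(z,Hx)\}=d_H(y,Hx)$. Hence, with $z^0$ the $z$-part of $s^0$,
$$\Psi(h)=K+m+d_H(y,z^0)-d_H(y,\mathcal L).\tag{7}$$
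Choose
$$\eta=\frac{0.005}{6\cdot48^2\cdot43},\qquad\delta=\min\Big(\frac\zeta{100},\frac\eta2\Big),\qquad\lambda=\frac\delta{\sqrt n}.$$
The error in Lemma 3 is then at most $0.005m$. Since $n\ge m_0$, we also have $\|\gamma\|\le1/2$. For any set $S$ avoiding $X$ and $Y$, (4) gives $\mathrm{Var}(X\mid S)\ge1$ and $\mathrm{Var}(Y\mid X,S)\le1+2\|\gamma\|^2\le3/2$. All these laws therefore lie in $\mathcal P(2)$.

*Step 2: two priors with separated biases.* Let $\pi_0$ be uniform on $\{0,1\}^m$ and let $\pi_1$ be uniform on $\mathcal L$. Under both, the coordinates of $y$ are pairwise independent fair bits. By Chebyshev's inequality, $|d_H(y,z^0)-m/2|\le0.01m$ except with probability at most $2500/m$.

Under $\pi_1$ we have $d_H(y,\mathcal L)=0$. Under $\pi_0$, Hoeffding's inequality and a union bound give
$$\pi_0\big(d_H(y,\mathcal L)\le0.05m\big)\le2^{m/2}e^{-2(0.45)^2m}\le e^{-0.05m}.$$
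By (7), each of the following holds with prior probability at least $0.99$:
$$\frac{\beta^\uparrow(k)}{\rho\lambda}\le K+1.465m\ \text{ under }\pi_0,\qquad\frac{\beta^\uparrow(k)}{\rho\lambda}\ge K+1.485m\ \text{ under }\pi_1.\tag{8}$$

*Step 3: the sample cannot tell the priors apart.* The joint law of all variables other than $Y$ does not depend on $y$. Condition on their observed values and subtract the known part of $Y$ in (4). What remains is a vector with law
$$\mathcal N\big(\lambda\mathbf U(2y-\mathbf 1),\,I_n\big),\tag{9}$$
where $\mathbf U$ is the $n\times m$ data matrix of the nodes of $U$ that correspond to $z$. Its rows are independent centred Gaussian vectors with covariance at most $2I$.

A standard Gaussian $n\times m$ matrix has norm above $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Since $m\le n$, the matrix $J=\mathbf U/(5\sqrt n)$ satisfies $\|J\|\le1$ except with probability at most $e^{-n/2}$. On that event, (9) can be simulated from
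$$\xi\sim\mathcal N\big(5\delta(2y-\mathbf 1),\,I_m\big)$$
by adding independent $\mathcal N(0,I_n-JJ^\top)$ noise to $J\xi$.

The laws $\mathcal N(\pm5\delta,1)$ have total variation distance $\omega\le4\delta$. They can therefore be written as $(1-\omega)\mu+\omega\mu_\pm$ with a common probability measure $\mu$. So $\xi$ can in turn be simulated from an experiment that reveals each bit of $y$ independently with probability $\omega$.

Given any revealed set of size at most $\zeta m$, the revealed bits have the same law under both priors. By Markov's inequality, a larger set is revealed with probability at most $4\delta/\zeta\le0.04$. Simulation cannot increase total variation. The two mixture laws of the full sample are thus within $0.04+e^{-n/2}\le0.05$ of each other.

*Step 4: from testing to estimation.* Let $\psi$ be the largest probability, over these laws, that $|\hat\beta-\beta^\uparrow(k)|\ge0.01m\rho\lambda$. Test $\pi_0$ against $\pi_1$ by comparing $\hat\beta$ with $\rho\lambda(K+1.475m)$. By (8), the two error probabilities sum to at most $2\psi+0.02$. By Step 3, they sum to at least $0.95$. Hence $\psi\ge0.465$.

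Finally,
$$m\rho\lambda=\frac{m\eta\delta}{\lceil\sqrt{43m}\,\rceil\sqrt n}$$
is at least an absolute constant times $\sqrt{v_k/n}$. Multiplying $Y$ by $\sigma/2$ gives the result for $\mathcal P(\sigma)$.

Faithful laws are dense in the parameter space (Spirtes et al., 2000). The argument uses finitely many laws, each satisfying the variance constraints strictly. The bias is continuous in the parameters, and so is the law of the sample in total variation. Replacing each law by a sufficiently close faithful one preserves the bound $0.4$, after halving $c_0$. □

*Proof of Corollary 1.* The first statement follows from (1) and Theorem 3(b).

For $G_{w,\ell}$ we have $\kappa=1$ and $M_k\le2^{w\ell}$, and every adjustment set has at most $w\ell+1$ nodes. The upper bound therefore applies when $n\ge C'w\ell$.

For the lower bound, put $j=\lfloor\sqrt{k/w}\rfloor$, so that $1\le j\le\ell$. Let $W$ consist of the last $j$ nodes of each chain. By equality in (2), moving any $i$ of these nodes of one chain after $X$ costs at most $i+i(j-i)\le j^2$. The total over all chains is at most $wj^2\le k$. Hence $W$ is shattered, and $v_k\ge wj\ge\sqrt{wk}/2$. For $C'$ large we have $n\ge w\ell\ge v_k\ge v_0$, and Theorem 4 gives the matching bound. □
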